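# OPTIMAL BROADCAST INCREMENTAL ALGORITHMS: ACCELERATED VARIANCE REDUCTION WITHOUT REPLACEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a strongly convex average of $I$ smooth convex functions, with condition number $\kappa$, over the common fixed points of $I$ nonexpansive mappings of a real Hilbert space. The users who hold these data form $T$ subnetworks of $m$ users, and each user is visited exactly once per round. Suppose that the users are rearranged at random in every round. Without constraints, $O((1+\sqrt{\kappa/m})\log(3\kappa/\varepsilon))$ rounds then reduce the mean square error by the factor $\varepsilon$. For $T=1$, this shows that random reshuffling attains the optimal complexity of sampling with replacement. With constraints, a relative root mean square residual $\varepsilon$ costs $1+\sqrt{\kappa/m}+1/(m\varepsilon^2)$ rounds, up to logarithms. In infinite dimension, lower bounds for all randomized algorithms match both estimates up to logarithms. If the arrangement is drawn only once, the gain for unconstrained problems disappears at high accuracy in infinite dimension, while in $\mathbb R^d$ a gain of $\min\{m,\sqrt I\}^{1/2}$ survives, up to logarithms.

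**Key Words and Phrases:** Convex minimization, nonexpansive mapping, broadcast incremental algorithm, random reshuffling, variance reduction, oracle complexity.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 90C25, 90C60.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. Each user $i\in\{1,\dots,I\}$ holds a convex function $f_i:\mathcal H\to\mathbb R$ with $L$-Lipschitz gradient and a nonexpansive mapping $S_i:\mathcal H\to\mathcal H$. We study the problem

$$\text{minimize } f(x):=\frac1I\sum_{i=1}^If_i(x)\quad\text{subject to } x\in\bigcap_{i=1}^I Fix(S_i),\tag{1.1}$$

where $f$ is $\mu$-strongly convex and the feasible set is nonempty. We write $\kappa=L/\mu$.

Yamada's hybrid steepest descent method [25] treats such problems without projecting onto the feasible set. Its distributed versions are of two types.

(I) In a *broadcast* method, a coordinator, called user 0, sends a point to all users and combines their answers.

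(II) In an *incremental* method, a point travels from user to user and is updated at each stop.

Iiduka and Hishinuma [10] combined the two by running incremental passes in parallel subnetworks. Liu, Petruşel, Qin and Yao [14] studied the norm convergence of a Mann-type scheme of this kind, in which the order inside each subnetwork is drawn at random at the outset. They give no rate, but their experiments suggest that longer subnetworks save many rounds. We ask how many rounds any algorithm can save in this way.

Let $I=Tm$. A *layout* is an arrangement of the users in $T$ ordered lists of length $m$, called subnetworks. In a *round*, each subnetwork is traversed once, and each user evaluates $(f_i,\nabla f_i)$ at one point and $S_i$ at one point. These points may depend on all earlier rounds and on the user's predecessors in the current subnetwork. Thus $m=1$ is case (I) and $T=1$ is case (II).

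To our knowledge, the question was open even for $T=1$ without constraints. With a new random order in each round, this case is known as *random reshuffling*. If users are instead sampled with replacement, the optimal number of gradients is of order $(I+\sqrt{I\kappa})\log(1/\varepsilon)$ for $\kappa\ge I$ [1, 12, 23]; see [7] for $\kappa<I$. Variance reduction under reshuffling was analyzed in [9, 16, 26]. The bounds of [9, 16] are of order $I\kappa$ or $I\kappa^{3/2}$, or $\sqrt I\kappa^{3/2}$ under further assumptions, times $\log(1/\varepsilon)$. Shamir [22] obtained a fast rate for regularized least squares when $\kappa$ is smaller than $I$. Nesterov's method [17], which ignores the order, needs $O(I\sqrt\kappa\log(1/\varepsilon))$ gradients. The gap to sampling with replacement is recorded in [19, Section 3.6].

We prove the following.

(A) If the layout is redrawn uniformly in every round and there are no constraints, then
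$$O\Big(1+\frac{\log(3\kappa/\varepsilon)}{\log(1+\sqrt{m/\kappa})}\Big)\tag{1.2}$$
rounds reduce the mean square error by the factor $\varepsilon$. In infinite dimension, for $I\ge2$, $\kappa\ge8$ and $\varepsilon\le1/\kappa$, this is optimal within a factor $O(\log 2T)$. For $T=1$ the gap is therefore closed up to an absolute constant.

(B) With the same layouts and arbitrary nonexpansive constraints, a relative root mean square residual $\varepsilon$ costs $1+\sqrt{\kappa/m}+1/(m\varepsilon^2)$ rounds, up to logarithms. No error bound or constraint qualification is assumed. In infinite dimension each term is necessary, up to logarithms.

(C) If one layout is kept in all rounds, as in [14], then in infinite dimension no algorithm beats the order of Nesterov's method at high accuracy. In $\mathbb R^d$, however, one uniformly random layout still gains a factor $\min\{m,\sqrt I\}^{1/2}$ for unconstrained problems, up to logarithms.

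The main new step is Lemma 4: one round without replacement contracts the error of a resolvent problem whose condition number is of order $m$. The users store old operator values, as in [6], and the mean of these values is renewed once per pass, as in [26]. The outer loop follows the Catalyst principle [13] and discretizes a flow of the type used in [5, 15]. We remove its bias by the randomization of [20], which was used for the same purpose in [4].

Section 2 collects the tools. Section 3 presents the algorithms and their analysis, and Section 4 contains the lower bounds. Section 5 treats random reshuffling and layouts drawn once.

## 2. Preliminaries

We write $\operatorname{av}_i$ for the average over all users and $t_+=\max\{t,0\}$. An operator $A$ is $1/\ell$-cocoercive if $\|Ax-Ay\|^2\le\ell\langle Ax-Ay,x-y\rangle$ for all $x,y$.

**Lemma 1.** [3, 17] *(i) If $g$ is convex with $L$-Lipschitz gradient, then $\nabla g$ is $1/L$-cocoercive and*
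$$\|\nabla g(x)-\nabla g(y)\|^2\le2L\big(g(x)-g(y)-\langle\nabla g(y),x-y\rangle\big).$$
*(ii) If $S$ is nonexpansive, then $\mathrm{Id}-S$ is $1/2$-cocoercive. Moreover, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.*

*(iii) The sum of a $1/\ell_1$-cocoercive and a $1/\ell_2$-cocoercive operator is $1/(\ell_1+\ell_2)$-cocoercive.*

*(iv) A Lipschitz, strongly monotone operator on $\mathcal H$ has exactly one zero.*

**Lemma 2.** *If $\xi_1+\dots+\xi_I=0$ and $U$ is a uniformly random set of $k$ users, then $\mathbb E\|\frac1k\sum_{i\in U}\xi_i\|^2\le\frac1k\operatorname{av}_i\|\xi_i\|^2$.*

*Proof.* Expand the square and use $\sum_{i\ne j}\langle\xi_i,\xi_j\rangle\le0$. □

The next result is needed only in Section 5.

**Lemma 3.** [11, Theorem 1] *Let $F_i:\mathbb R^d\to\mathbb R$ be convex with $L'$-Lipschitz gradients, and let $F=\operatorname{av}_iF_i$ be $\lambda$-strongly convex. An SVRG epoch started at $v_0$ computes*
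$$v_k=v_{k-1}-\frac1{10L'}\big(\nabla F_{i_k}(v_{k-1})-\nabla F_{i_k}(v_0)+\nabla F(v_0)\big),\quad k=1,\dots,s,$$
*with independent uniform indices $i_k$, and returns one of $v_0,\dots,v_{s-1}$ uniformly at random. If $s\ge50L'/\lambda$, the epoch at least halves $F-\min F$ in expectation.*

## 3. Algorithms and their convergence

**Assumption 1.** Each $f_i$ is convex with $L$-Lipschitz gradient, $f$ is $\mu$-strongly convex, each $S_i$ is nonexpansive, and $\bigcap_iFix(S_i)\ne\emptyset$.

**Assumption 2.** The layouts of different rounds are independent and uniformly distributed.

Let $x^*$ be the solution of (1.1). Put $G_i=\mathrm{Id}-S_i$, $G=\operatorname{av}_iG_i$ and
$$r(x)=\big(\operatorname{av}_i\|x-S_ix\|^2\big)^{1/2}.$$

We begin with an auxiliary problem. Given cocoercive operators $A_i$, a point $y$ and $\lambda>0$, find the point $p$ such that
$$\operatorname{av}_iA_ip+\lambda(p-y)=0.\tag{3.1}$$

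---

**Algorithm 1.** One round for (3.1), with step size $\eta$

User $i$ stores a vector $g_i$. User 0 stores a point $v$ and $\bar g=\operatorname{av}_ig_i$.

1. User 0 sends $v$, $y$ and $\bar g$ to every subnetwork.
2. In each subnetwork $(i_1,\dots,i_m)$, put $v_0=v$. For $k=1,\dots,m$, user $i=i_k$ computes
$$g_i^+=A_iv_{k-1},\qquad v_k=\frac{v_{k-1}+\eta\lambda y-\eta(g_i^+-g_i+\bar g)}{1+\eta\lambda}.$$
It stores $g_i^+$ and forwards $v_k$ together with the running sum of the new vectors $g^+$.
3. User 0 stores the mean $v^+$ of the $T$ points $v_m$, and $\bar g^+=\operatorname{av}_ig_i^+$.

---

**Lemma 4.** *Let each $A_i$ be $1/\ell$-cocoercive. Suppose that $0<\delta\le1/2$, $\ell\le\delta^3\lambda m$ and $\eta=1/(\delta^2\lambda m)$. Put*
$$V=\|v-p\|^2+\eta^2m\operatorname{av}_i\|g_i-A_ip\|^2,$$
*and define $V^+$ in the same way from $v^+$ and the $g_i^+$. If the layout is uniformly random, then $\mathbb EV^+\le60\,\delta V$.*

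*Proof.* Note that $\eta\ell\le\delta$. Put $e_i=g_i-A_ip$, $\bar e=\operatorname{av}_ie_i$, $\sigma^2=\operatorname{av}_i\|e_i\|^2$ and $s^2=\eta^2m\sigma^2$. Fix one subnetwork and write
$$d_k=v_k-p,\qquad a_k=A_{i_k}v_{k-1}-A_{i_k}p,\qquad \xi_k=e_{i_k}-\bar e.$$
By (3.1), $(1+\eta\lambda)d_k=d_{k-1}-\eta a_k+\eta\xi_k$. We square this identity and use $\langle a_k,d_{k-1}\rangle\ge\|a_k\|^2/\ell$ and $2\eta^2\le\eta/\ell$. This gives
$$(1+\eta\lambda)\|d_k\|^2+\frac\eta\ell\|a_k\|^2\le\|d_{k-1}\|^2+2\eta\langle\xi_k,d_{k-1}\rangle+2\eta^2\|\xi_k\|^2.$$

The vector $d_{k-1}$ is determined by $i_1,\dots,i_{k-1}$. Given these indices, the expectation of $\xi_k$ is the mean of $e_i-\bar e$ over the other $I-k+1$ users. Those users form a uniformly random set. With $M^2=\max_{0\le k\le m}\mathbb E\|d_k\|^2$, Lemma 2 and the Cauchy–Schwarz inequality yield
$$\mathbb E\langle\xi_k,d_{k-1}\rangle\le\frac{\sigma M}{\sqrt{m-k+1}}.$$
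Since $\mathbb E\|\xi_k\|^2\le\sigma^2$, we obtain
$$(1+\eta\lambda)\mathbb E\|d_k\|^2+\frac\eta\ell\mathbb E\|a_k\|^2\le\mathbb E\|d_{k-1}\|^2+c_k,\qquad c_k=\frac{2sM}{\sqrt{m(m-k+1)}}+\frac{2s^2}m.\tag{3.2}$$
Summation gives $M^2\le\|d_0\|^2+4sM+2s^2\le\|d_0\|^2+M^2/2+10s^2$. Hence $M^2\le20V$ and
$$c_k\le\frac{11V}{\sqrt{m(m-k+1)}}.$$

Summing (3.2) again, we find $\frac\eta\ell\sum_k\mathbb E\|a_k\|^2\le23V$. Each user lies in exactly one subnetwork, so
$$\eta^2m\,\mathbb E\operatorname{av}_i\|g_i^+-A_ip\|^2\le23\eta\ell V\le23\delta V.$$

Finally, we unroll (3.2), using $(1+\eta\lambda)^{j}\ge1+j\eta\lambda$ and $\eta\lambda m=\delta^{-2}$:
$$\mathbb E\|d_m\|^2\le\delta^2V+\frac{11V}{\sqrt m}\int_0^\infty\frac{dt}{\sqrt t\,(1+\eta\lambda t)}=(\delta^2+11\pi\delta)V\le36\delta V.$$
By convexity, the same bound holds for $\mathbb E\|v^+-p\|^2$. □

**Remark 1.** The search direction in Algorithm 1 is biased, and the proof never compares $A_{i_k}v_{k-1}$ with $\operatorname{av}_iA_iv_{k-1}$. Cocoercivity handles that term for every order. Randomness is applied only to the vectors $e_i$, which are fixed before the round. This is why each user stores the value computed at its own visit, and not the value at a common reference point.

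We turn to (1.1). Dividing the $f_i$ by $\mu$, we assume in the algorithms and proofs of this section that $\mu=1$ and $L=\kappa$. For $\rho\ge0$, let $u_\rho$ be the zero of $\nabla f+\rho G$. If all $S_i=\mathrm{Id}$, then $u_\rho=x^*$.

Let $\theta>0$, $\omega=\theta/(1+\theta)$ and $\lambda=(1+\omega)/\theta$. Given $(x_n,z_n)$, the *exact step* $(\bar x_{n+1},\bar z_{n+1})=(X,Z)$ is defined by
$$X=x_n+\theta(Z-X),\qquad Z=z_n+\theta(X-Z)-\theta\big(\nabla f(X)+\rho GZ\big).\tag{3.3}$$
Equivalently, $X=(1-\omega)x_n+\omega Z$, and $Z$ solves (3.1) with
$$A_iv=\nabla f_i\big((1-\omega)x_n+\omega v\big)+\rho G_iv,\qquad y=\frac{z_n+\omega x_n}{1+\omega}.\tag{3.4}$$
By Lemma 1, these $A_i$ are $1/\ell$-cocoercive with $\ell=\theta\kappa+2\rho$.

Starting from $z_0=x_0$, we shall compute an approximation $z_{n+1}$ of $\bar z_{n+1}$ and set
$$x_{n+1}=(1-\omega)x_n+\omega z_{n+1}.\tag{3.5}$$
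Put $\bar x_0=\bar z_0=x_0$ and $\zeta_n=z_n-\bar z_n$, so that $x_n=\bar x_n+\omega\zeta_n$. With $u=u_\rho$, define the nonnegative quantities
$$\begin{aligned}
D(x)&=f(x)-f(u)-\langle\nabla f(u),x-u\rangle,\\
\mathcal L_n&=D(\bar x_n)+\tfrac12\|\bar z_n-u\|^2,\\
B_n&=f(\bar x_n)-f(\bar x_{n+1})-\langle\nabla f(\bar x_{n+1}),\bar x_n-\bar x_{n+1}\rangle,\\
P_n&=\theta\rho\langle G\bar z_n-Gu,\bar z_n-u\rangle,\\
Q_n&=B_n+P_{n+1}+\tfrac12\|\bar z_{n+1}-z_n\|^2+\tfrac\theta2\|\bar x_{n+1}-\bar z_{n+1}\|^2,\qquad Q_{-1}=P_0.
\end{aligned}$$
Lemma 1 (ii) gives
$$\theta\rho\operatorname{av}_i\|G_i\bar z_n-G_iu\|^2\le2P_n.\tag{3.6}$$

**Lemma 5.** *Under Assumption 1, for every $\theta>0$ and every choice of the points $z_1,z_2,\dots$,*
$$(1+\theta)\mathcal L_{n+1}+\tfrac12Q_n\le D(\bar x_n)+\tfrac12\|z_n-u\|^2+(1+\theta\rho)\|\zeta_n\|^2.$$

*Proof.* Translate so that $u=0$. We have $X-\bar x_n=\theta(Z-X)+\omega\zeta_n$. Since $\nabla f(u)=-\rho Gu$, we also have
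$$Z-z_n=\theta(X-Z)-\theta\nabla D(X)-\theta\rho(GZ-Gu).\tag{3.7}$$
Therefore
$$\begin{aligned}
D(X)-D(\bar x_n)&=\theta\langle\nabla D(X),Z-X\rangle+\omega\langle\nabla D(X),\zeta_n\rangle-B_n,\\
\tfrac12\|Z\|^2-\tfrac12\|z_n\|^2&=\theta\langle X-Z,Z\rangle-\theta\langle\nabla D(X),Z\rangle-P_{n+1}-\tfrac12\|Z-z_n\|^2.
\end{aligned}$$
Add these identities. Strong convexity gives $\langle\nabla D(X),X\rangle\ge D(X)+\frac12\|X\|^2$, and $2\langle X-Z,Z\rangle=\|X\|^2-\|Z\|^2-\|X-Z\|^2$. It follows that
$$(1+\theta)\mathcal L_{n+1}+Q_n\le D(\bar x_n)+\tfrac12\|z_n\|^2+\omega\langle\nabla D(X),\zeta_n\rangle.$$
By (3.6), (3.7) and the Cauchy–Schwarz inequality, $\|\theta\nabla D(X)\|^2\le2(1+\theta+\theta\rho)Q_n$. Hence $\|\omega\nabla D(X)\|^2\le2(1+\theta\rho)Q_n$, and the last term above is at most $\frac12Q_n+(1+\theta\rho)\|\zeta_n\|^2$. □

We now fix the parameters, without trying to optimize the constants. Let $\theta$ be the positive root of
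$$\theta(\theta\kappa+2\rho)(1+\theta)^3=240^{-3}m,\tag{3.8}$$
and put
$$q=\frac1{4(1+\theta)},\quad\delta=\frac q{60},\quad\eta=\frac1{\delta^2\lambda m},\quad b=2+\theta\rho,\quad j_0=10+\lceil\log_4b\rceil.$$
Then $\delta^3\lambda m=\lambda\theta\ell\ge\ell$. So Lemma 4 applies to (3.4), with contraction factor $q$.

---

**Algorithm 2.** The accelerated broadcast incremental algorithm

Put $z_0=x_0$. Use one round to compute $g_i=\nabla f_i(x_0)+\rho G_ix_0$ and $\bar g$. For $n=0,1,\dots$:

1. User 0 sends $x_n$ and draws, independently, an integer $J\ge1$ with $\mathbb P(J=j)=p_j:=(1-2q)(2q)^{j-1}$.
2. Starting from $v^{(0)}=z_n$ and the stored vectors $g_i$, run $j_0+J$ rounds of Algorithm 1 on the data (3.4). Call the resulting points $v^{(1)},v^{(2)},\dots$
3. User 0 sets
$$z_{n+1}=v^{(j_0)}+p_J^{-1}\big(v^{(j_0+J)}-v^{(j_0+J-1)}\big)$$
and computes $x_{n+1}$ by (3.5).

For a prescribed $n$, return $\hat x_n=z_n$ if this point is reached within $1+(j_0+6)n$ rounds. Otherwise stop at that time and return $\hat x_n=x_0$.

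---

Each user keeps one vector between rounds, and each message consists of a bounded number of vectors.

**Theorem 1.** *Under Assumptions 1 and 2, for all $\rho\ge0$ and $n\ge1$,*
$$\mathbb E\|\hat x_n-u_\rho\|^2\le(2+\kappa+\rho)(1+\theta)^{-n}\|x_0-u_\rho\|^2.\tag{3.9}$$
*In particular, let all $S_i=\mathrm{Id}$, $\rho=0$ and $\varepsilon\in(0,1)$. Then $\mathbb E\|\hat x_n-x^*\|^2\le\varepsilon\|x_0-x^*\|^2$ is achieved within the number of rounds (1.2), with an absolute implied constant.*

*Proof.* Put $h_{i,n}=\nabla f_i(\bar x_n)+\rho G_i\bar z_n$. In step $n$, the solution of (3.1) is $p=\bar z_{n+1}$, and $A_ip=h_{i,n+1}$. Using the vectors $g_i$ stored at the start of step $n$, define
$$W_n=\|\zeta_n\|^2+\eta^2m\operatorname{av}_i\|g_i-h_{i,n}\|^2,\qquad V_n=\|z_n-p\|^2+\eta^2m\operatorname{av}_i\|g_i-h_{i,n+1}\|^2.$$
Note that $W_0=0$.

Let $\mathbb E_n$ denote expectation given the history before step $n$. We may regard the inner rounds as continued indefinitely, independently of $J$. Lemma 4 gives $\mathbb E_n\|v^{(j)}-p\|^2\le q^jV_n$. Hence
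$$\mathbb E_nz_{n+1}=\mathbb E_nv^{(j_0)}+\sum_{j\ge1}\mathbb E_n\big(v^{(j_0+j)}-v^{(j_0+j-1)}\big)=\bar z_{n+1},\tag{3.10}$$
and
$$\mathbb E_n\|\zeta_{n+1}\|^2\le2q^{j_0}V_n+2\sum_{j\ge1}\frac{4q^{j_0+j-1}}{p_j}V_n\le34q^{j_0}V_n.$$
Lemma 4 also bounds the conditional expectation of the second term of $W_{n+1}$ by $q^{j_0}V_n$. Thus
$$\mathbb E_nW_{n+1}\le35q^{j_0}V_n.\tag{3.11}$$

Next we estimate $V_n$. By Lemma 1 (i) and (3.6),
$$\operatorname{av}_i\|h_{i,n+1}-h_{i,n}\|^2\le6\kappa B_n+\frac{6\rho}\theta(P_{n+1}+P_n)\le\frac{6\ell}\theta(Q_n+Q_{n-1}).$$
Moreover, $\eta^2m\le1/(\delta\lambda\ell)\le\theta/(\delta\ell)$. Consequently,
$$V_n\le2Q_n+2W_n+\frac{12}\delta(Q_n+Q_{n-1})\le\frac{13}\delta(W_n+Q_n+Q_{n-1}).$$
We insert this in (3.11). The choice of $j_0$ ensures that
$$2b(1+\theta)\cdot35q^{j_0}\cdot\frac{13}{\delta}=13650\,b\,q^{j_0-2}\le q.$$
Therefore
$$2b(1+\theta)\,\mathbb E_nW_{n+1}\le q(W_n+Q_n+Q_{n-1}).\tag{3.12}$$

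Lemma 5 and (3.12) show inductively that all these quantities are integrable. By (3.10), $\mathbb E\|z_n-u\|^2=\mathbb E\|\bar z_n-u\|^2+\mathbb E\|\zeta_n\|^2$. Lemma 5 then yields
$$(1+\theta)\mathbb E\mathcal L_{n+1}+\tfrac12\mathbb EQ_n\le\mathbb E\mathcal L_n+b\,\mathbb EW_n.\tag{3.13}$$
Set $\Psi_n=\mathcal L_n+2bW_n+qQ_{n-1}$. From (3.12), (3.13) and $(1+\theta)q=1/4$ we get
$$(1+\theta)\mathbb E\Psi_{n+1}\le\mathbb E\big[\mathcal L_n+(b+q)W_n+(q-\tfrac14)Q_n+qQ_{n-1}\big]\le\mathbb E\Psi_n.$$
Since $P_0\le2\theta\rho\|x_0-u\|^2$, we have $2\Psi_0\le(1+\kappa+\rho)\|x_0-u\|^2$. Hence
$$\mathbb E\|z_n-u\|^2\le2\mathbb E\Psi_n\le(1+\kappa+\rho)(1+\theta)^{-n}\|x_0-u\|^2.$$

Each $J$ is the waiting time for a success in trials that fail with probability $2q$. The budget of rounds is exceeded only if at least $5n$ of the first $6n$ trials fail. This has probability at most
$$\binom{6n}n(2q)^{5n}\le(6e/32)^n(1+\theta)^{-5n}\le(1+\theta)^{-n},$$
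which proves (3.9).

Finally, let $\rho=0$, so that $j_0=11$. By (3.8), $m/\kappa=O(\theta^2)$ if $\theta\le1$, and $m/\kappa=O(\theta^5)$ if $\theta\ge1$. In both cases $\log(1+\sqrt{m/\kappa})=O(\log(1+\theta))$. This gives (1.2). □

For the constrained problem, suppose that a number $R$ is known such that
$$\|x_0-x^*\|\le R,\qquad f(x^*)-\min_{\mathcal H}f\le\tfrac12\mu R^2.\tag{3.14}$$

**Theorem 2.** *Let Assumptions 1 and 2 and (3.14) hold, and let $\varepsilon\in(0,1)$. With $\rho=4/\varepsilon^2$ and a suitable $n$, Algorithm 2 returns a point $\hat x$ with*
$$\mathbb E\,r(\hat x)^2\le\varepsilon^2R^2,\qquad\mathbb E\big(f(\hat x)-f(x^*)\big)_+\le\mu\varepsilon^2R^2\tag{3.15}$$
*within*
$$O\Big(\Big(1+\sqrt{\frac\kappa m}+\frac1{m\varepsilon^2}\Big)\log(2m)\log\frac{2\kappa}\varepsilon\Big)$$
*rounds. The outputs for $\varepsilon=2^{-j}$, $j=1,2,\dots$, converge in norm to $x^*$ almost surely.*

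*Proof.* Lemma 1 (ii) and strong convexity give
$$\frac\rho2r(u_\rho)^2\le\rho\langle Gu_\rho,u_\rho-x^*\rangle=\langle\nabla f(u_\rho),x^*-u_\rho\rangle\le f(x^*)-f(u_\rho)-\frac12\|u_\rho-x^*\|^2.\tag{3.16}$$
Hence $f(u_\rho)\le f(x^*)$, $r(u_\rho)\le\varepsilon R/2$ and $\|u_\rho-x^*\|\le R$. Lemma 1 (i) gives $\|\nabla f(u_\rho)\|^2\le\kappa R^2$.

By (3.9), some $n=O((1+1/\theta)\log(2\kappa/\varepsilon))$ ensures
$$\mathbb E\|\hat x_n-u_\rho\|^2\le\frac{\varepsilon^4R^2}{16\kappa}.\tag{3.17}$$
The function $r$ is 2-Lipschitz, and
$$f(x)-f(x^*)\le\sqrt\kappa R\|x-u_\rho\|+\frac\kappa2\|x-u_\rho\|^2.$$
So (3.17) implies (3.15). Equation (3.8) gives $1/\theta=O(1+\sqrt{\kappa/m}+\rho/m)$ and $\theta\rho\le m$. Thus $j_0=O(\log2m)$, and the count of rounds follows.

Now let $\rho\to\infty$. By Lemma 1 (ii), every weak cluster point of $u_\rho$ is feasible. Its objective value is at most $f(x^*)$, so it equals $x^*$. Therefore $\liminf f(u_\rho)\ge f(x^*)$, and (3.16) shows that $u_\rho\to x^*$ in norm. The bounds (3.17) are summable over $\varepsilon=2^{-j}$, which gives almost sure convergence. □

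## 4. Lower bounds

In this section $\mathcal H$ is infinite-dimensional, $I\ge2$, $\kappa\ge8$ and $x_0=0$. An *algorithm* is any measurable, possibly randomized, rule that respects the definition of a round. Its memory and messages are unrestricted. We use chains of the kind introduced in [17, 18], and hide them by the method of [23, 24].

**Theorem 3.** *Let an algorithm return $\hat x$ after $N$ rounds. For each of the following statements there is a problem that satisfies Assumption 1, has $x^*\ne0$, and makes the statement true.*

*(i) All $S_i=\mathrm{Id}$, and under Assumption 2,*
$$\mathbb E\|\hat x-x^*\|^2\ge\tfrac12\big(1+4\sqrt{m/\kappa}\big)^{-4N(3+\log_2T)}\|x^*\|^2.$$

*(ii) Condition (3.14) holds with a prescribed $R>0$, and under Assumption 2,*
$$\mathbb E\,r(\hat x)^2\ge\frac{R^2}{7(Nm+1)}.$$

*(iii) All $S_i=\mathrm{Id}$, and whichever single layout is used in all rounds, with probability at least $9/10$,*
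$$\|\hat x-x^*\|^2\ge4^{-I}e^{-28N/\sqrt\kappa}\|x^*\|^2.$$

*Proof.* A *chain* consists of orthonormal vectors $w_1,\dots,w_\nu$, where $\nu>Nm$, together with a set of users for each $k$. These users are said to *hold link $k$*. Write $x^k=\langle x,w_k\rangle$ and $x^0=1$. For a small $c>0$, put $\tau(x)=c\sqrt{1+\|x\|^2}$.

*Step 1. The problems for (i) and (iii).* Take $\Gamma$ mutually orthogonal chains in which every link is held by the same fraction $\alpha$ of the users. Let $S_i=\mathrm{Id}$ and
$$f_i(x)=\mu\|x\|^2+\frac L{16}\sum\big(|x^k-x^{k-1}|-2\tau(x)\big)_+^2,\tag{4.1}$$
where the sum runs over the links held by user $i$ in all chains.

These functions are continuously differentiable. Along a line traversed at unit speed, a term $h_+^2$ has second derivative $2(h')^2\mathbf 1_{h>0}+2h_+h''$ almost everywhere. Here $|h_+h''|\le4c$ and $|\tau'|\le c$. Hence the second derivative of $f_i$ lies between $2\mu-O(c)$ and $2\mu+L/2+O(c)$. For small $c$, Assumption 1 holds.

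For $c=0$, the minimizer of $f$ has the following coordinates in each chain:
$$x^k=\frac{\cosh((\nu+\frac12-k)\psi)}{\cosh((\nu+\frac12)\psi)},\qquad\text{where } 2\sinh\frac\psi2=\frac4{\sqrt{\alpha\kappa}}.$$
As $\nu\to\infty$, this vector tends in $\ell^2$ to $(e^{-k\psi})_{k\ge1}$. For fixed $\nu$, strong convexity shows that $x^*$ is continuous at $c=0$. We can therefore fix $\nu$ large and then $c$ small so that the following holds. If $K\le Nm$ and, in one of the chains, $|x^k|\le\tau(x)$ for all $k>K$, then
$$\|x-x^*\|^2\ge\frac2{3\Gamma}e^{-2K\psi}\|x^*\|^2.\tag{4.2}$$
Indeed, this is clear if $\|x\|\ge2\|x^*\|$, and otherwise the coordinates in question are $O(c)$. These choices do not depend on which orthonormal vectors are used.

*Step 2. The problem for (ii).* Take one chain with $\nu=Nm+1$, in which every user holds every link. Let $f_i=\frac\mu2\|\cdot\|^2$, $\beta=R/\sqrt\nu$, $\gamma=(1+2c\sqrt\nu)^{-1}$ and
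$$s_k(x)=\gamma\operatorname{sign}(x^k)\big(|x^k|-\tau(x)\big)_+.$$
The map $x\mapsto(s_k(x))_{k\le\nu}$ has Lipschitz constant at most $\gamma(1+c\sqrt\nu)<1$. Define
$$Sx=\beta w_1+\sum_{k<\nu}s_k(x)w_{k+1},\qquad S'x=Sx+\big(s_\nu(x)-s_\nu(x^*)\big)w_1,$$
where $x^*$ is the fixed point of the contraction $S$. Then $S'$ is also a contraction, with the same fixed point. The coordinates of $x^*$ lie in $[0,\beta]$, so (3.14) holds. Moreover, $s_\nu(x^*)\to\beta$ as $c\to0$.

Give $S$ to $\lfloor I/2\rfloor$ users and $S'$ to the others. Each map is held by at least a third of the users. For small $c$, the inequality $|x^\nu|\le\tau(x)$ therefore implies
$$r(x)^2\ge\tfrac16\|Sx-S'x\|^2=\tfrac16s_\nu(x^*)^2\ge\tfrac2{13}\beta^2.\tag{4.3}$$

*Step 3. Hiding the chains.* In each problem, only one of a user's two evaluations depends on the chains. Call it the user's query.

We assign to each chain a *level*, which depends only on the layouts and is initially 0. In a round, every subnetwork starts from the current level. It raises its own level from $K$ to $K+1$ when the visited user holds link $K+1$. The level after the round is the largest one reached by a subnetwork.

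Call a query or the output *blind* if, in every chain, $|x^k|\le\tau(x)$ for all $k$ above the level $K$ at which that point is chosen. At a blind query, the terms of (4.1) with $k>K+1$ vanish together with their gradients. In Step 2, the $s_k$ with $k>K$ vanish. So the answer involves only the vectors up to the level reached after the query.

Choose the $\Gamma\nu$ chain vectors by a uniformly random injection into an orthonormal set of size $M$, with $\Gamma=1$ in Step 2. Consider the modified run in which the terms just mentioned are always omitted. Condition on the layouts, on the algorithm's randomness, and on the vectors up to the level of a given query or of the output. That point is then determined, while each remaining chain vector is uniform among the unused basis vectors.

At most $c^{-2}$ basis vectors $e$ satisfy $|\langle x,e\rangle|>\tau(x)$. Hence all queries and the output are blind, except with probability at most
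$$\frac{(NI+1)\Gamma\nu}{c^2(M-\Gamma\nu)}.$$
Outside this event, the true run equals the modified one. We take $M$ large and average over the injection. This gives one fixed problem for which $\hat x$ is blind with probability as close to 1 as we wish. The same problem can be made to serve any finite number of distributions of the layouts.

*Step 4. Conclusion.* The final level is always at most $Nm$. Thus (4.3) proves (ii).

For (i), take one chain. Split the users into $m$ groups of size $T$, and give link $k$ to group $k\bmod m$. Then $\alpha=1/m$ and $e^{\psi/2}\le1+4\sqrt{m/\kappa}$. A subnetwork can gain $j$ levels in a round only if $j$ of its positions are occupied, in order, by members of $j$ prescribed groups. Given the past, this has probability at most
$$\binom mj\frac{T^j}{I(I-1)\cdots(I-j+1)}\le\frac1{j!}.$$
So the gain $Y$ of a round satisfies $\mathbb E2^Y\le Te^2$, whence $\mathbb EY\le3+\log_2T$. Now (4.2) and Jensen's inequality give (i).

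For (iii), take one chain for each ordered pair $(E,E')$ of disjoint sets of $\lfloor I/2\rfloor$ users. Its odd links are held by $E$ and its even links by $E'$. Then $\Gamma\le3^I$, $\alpha\ge1/3$ and $\psi\le7/\sqrt\kappa$. Given a layout, list the subnetworks one after another. Let $E$ consist of the first $\lfloor I/2\rfloor$ users and $E'$ of the last $\lfloor I/2\rfloor$. In each subnetwork the members of $E$ precede those of $E'$, so this chain gains at most two levels per round. Since $\frac233^{-I}\ge4^{-I}$, inequality (4.2) gives (iii). □

**Remark 2.** For $\varepsilon\le1/\kappa$, part (i) shows that (1.2) is optimal within a factor $O(\log2T)$. Without constraints, (3.15) implies $\mathbb E\|\hat x-x^*\|^2\le2\varepsilon^2R^2$. Hence parts (i) and (ii) show that Theorem 2 is optimal up to logarithms for $\varepsilon\le1/4$.

**Remark 3.** Suppose that one layout is kept and $\varepsilon\le16^{-I}$. By part (iii), reducing the squared error by the factor $\varepsilon$ with probability $1/2$ takes at least $\frac1{56}\sqrt\kappa\log(1/\varepsilon)$ rounds, for every $m$. Nesterov's method attains this order by broadcasting alone.

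For $T\ge2$, reshuffling inside fixed subnetworks does not help either. Use one chain, and let $E$ and $E'$ be unions of $\lfloor T/2\rfloor$ subnetworks each. The level then gains at most one per round. This is the obstruction found in [2].

## 5. Applications

We now take all $S_i=\mathrm{Id}$, so that (1.1) is a finite-sum minimization problem. For $T=1$, Assumption 2 is random reshuffling. Theorems 1 and 3 give the following.

**Corollary 1.** *Under Assumption 1 and random reshuffling, Algorithm 2 reduces the mean square error by the factor $\varepsilon\in(0,1)$ with*
$$O\big((I+\sqrt{I\kappa})\log(3\kappa/\varepsilon)\big)$$
*gradient evaluations. If $\dim\mathcal H=\infty$, $I\ge2$, $\kappa\ge8$ and $\varepsilon\le1/\kappa$, the least worst-case number of passes is*
$$\Theta\Big(1+\frac{\log(1/\varepsilon)}{\log(1+\sqrt{I/\kappa})}\Big).$$

The problem in Theorem 3 (iii) uses exponentially many chains. We next show that in moderate dimension a layout drawn once is still useful. We round the iterates to randomly shifted grids, so that with high probability they do not depend on the layout, which can then be used again. This way of reusing randomness is due to Saks and Zhou [21]; see also [8].

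**Theorem 4.** *Let $\mathcal H=\mathbb R^d$, let Assumption 1 hold with all $S_i=\mathrm{Id}$, and let $R\ge\|x_0-x^*\|$ be known. Suppose that one uniformly random layout is used in all rounds. For $\varepsilon\in(0,1)$, put*
$$m'=\min\{m,\sqrt I\},\qquad l=\log(3\kappa/\varepsilon),\qquad\Lambda=\lceil2\log_2(1600\,d\kappa^{3/2}l)\rceil.$$
*Then some algorithm achieves $\|\hat x-x^*\|^2\le\varepsilon R^2$ with probability at least $9/10$ within $O\big(\Lambda(1+\sqrt{\Lambda\kappa/m'})\,l\big)$ rounds.*

*Proof.* If $m'<200\Lambda$, Nesterov's method suffices, since it takes $O(\sqrt\kappa\,l)$ rounds. Otherwise normalize $\mu=1$, take $\rho=0$, and put
$$\theta^2=\min\Big\{1,\frac{m'}{200\Lambda\kappa}\Big\}\ge\frac1\kappa,\qquad\beta_n=\kappa R^2(1-\theta/4)^n,\qquad h_n=\frac\theta4\sqrt{\beta_n/d}.$$

We first define an ideal sequence by (3.3) and (3.5). Let $z_{n+1}$ be the point nearest to $\bar z_{n+1}$ in the grid $h_{n+1}(\mathbb Z^d+U_{n+1})$, where the $U_n$ are independent and uniform on $[0,1)^d$. Then $\|\zeta_n\|^2\le\theta^2\beta_n/16$. If $\mathcal L_n\le\beta_n$, Young's inequality bounds the right-hand side in Lemma 5 by
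$$(1+\theta/4)\mathcal L_n+\frac4\theta\|\zeta_n\|^2\le(1+\theta/2)\beta_n.$$
Since $\mathcal L_0\le\beta_0$, induction gives
$$\mathcal L_n\le\beta_n,\qquad\|z_n-x^*\|^2\le3\beta_n,\qquad\|z_n-\bar z_{n+1}\|^2\le6\beta_n.$$
So the ideal sequence reaches the required accuracy after $n_*=\lceil4l/\theta\rceil\le5\sqrt\kappa\,l$ steps.

By (3.4), $\bar z_{n+1}$ minimizes the average of the functions
$$F_i(v)=\omega^{-1}f_i\big((1-\omega)x_n+\omega v\big)+\tfrac\lambda2\|v-y\|^2.$$
For these, $L'/\lambda\le1+\theta^2\kappa$. Put $s=\lceil50(1+\theta^2\kappa)\rceil\le101\theta^2\kappa$, so that $\Lambda s\le m'$.

Draw one list of $\Lambda s$ independent uniform indices. For every $n$, use this same list to run $\Lambda$ SVRG epochs from $z_n$, and call the result $v_{n+1}$. The ideal sequence is independent of the list. Hence Lemma 3 gives
$$\mathbb E\|v_{n+1}-\bar z_{n+1}\|^2\le2^{-\Lambda}\cdot2\kappa\cdot6\beta_n\le16\kappa\,2^{-\Lambda}\beta_{n+1}.$$
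The pair $(v_{n+1},\bar z_{n+1})$ is independent of $U_{n+1}$. Its two points are therefore rounded differently with probability at most
$$\frac{\sqrt d}{h_{n+1}}\,\mathbb E\|v_{n+1}-\bar z_{n+1}\|\le16\,d\kappa\,2^{-\Lambda/2}.$$
The sum over $n<n_*$ is at most $1/20$. Outside this event, the algorithm that rounds the SVRG outputs reproduces the ideal sequence.

Since $\Lambda s\le\sqrt I$, the indices in the list are distinct with probability at least $1/2$. Conditioned on this, they are distributed as the first $\Lambda s$ users of the first subnetwork. Using those users as the list thus raises the failure probability to at most $1/10$.

Each epoch takes one round to compute and store all gradients at its starting point. It takes one more round to traverse its block of $s$ consecutive users. The total is $2\Lambda n_*$ rounds. □

For $T=1$, Theorem 4 uses $I+I^{3/4}\sqrt\kappa$ gradients per digit of accuracy, up to logarithms, with a single shuffle.

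## 6. Conclusion

We determined, up to logarithms, the worst-case number of rounds needed for problem (1.1) on a broadcast incremental network whose layout is redrawn in every round. Subnetworks of length $m$ divide the cost due to the objective by $\sqrt m$ and the cost due to the constraints by $m$. For smooth strongly convex finite sums, random reshuffling is as efficient as sampling with replacement, up to an absolute constant.

Two questions remain. We do not know whether the logarithmic gaps for large $T$ and in Theorem 2 can be closed. We also do not know whether $\min\{m,\sqrt I\}$ can be replaced by $m$ in Theorem 4.
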